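# A Short Proof of the Convergence of Pareto Smoothed Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto smoothing stabilizes an importance sampling estimate by replacing its largest ratios with generalized Pareto quantiles. Vehtari, Simpson, Gelman, Yao, and Gabry state that, when the Pareto parameters are known, the estimate converges in $L^1$ with vanishing variance for every integrand that is square integrable under the target. We give a short proof of both conclusions at once. The Cauchy–Schwarz inequality and the deletion of one draw give a uniform second moment bound, which reduces the theorem to the law of large numbers. The proof allows misspecified parameters. Counterexamples show that the conventions left implicit in the original statement cannot be omitted.

## 1. Introduction

Importance sampling estimates an expectation $I_h=\mathrm E_p(h)$ from independent draws $\theta_1,\dots,\theta_S$ of a proposal density $g$ that is positive wherever the target density $p$ is. The estimate has the form
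$$
I_h^S=\frac1S\sum_{s=1}^S w_s\,h(\theta_s). \tag{1}
$$
Taking $w_s$ to be the ratio $r_s=r(\theta_s)=p(\theta_s)/g(\theta_s)$ makes (1) unbiased, but its variance may be infinite. Ionides (2008) truncates the ratios to remove this problem. Pareto smoothed importance sampling (PSIS; Vehtari et al., 2024) instead replaces the largest ratios with quantiles of a tail model.

The smoothed weights depend on the whole sample, so the terms of (1) are dependent. Vehtari et al. handle this by conditioning on a random threshold and studying the bias, the variance, and a Pareto correction separately. In this note, we

- prove their convergence theorem from a single second moment bound, without these decompositions;
- determine, for each reading of their hypothesis that the parameters are known, the exact range of shapes for which the theorem holds.

The whole proof of the theorem is in Appendix A. Appendix B concerns only the scope of the hypotheses.

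## 2. The Smoothed Weights and the Tail of the Ratios

Let $R$ be the distribution function of $r_1$, and let $Q(u)=R^{-1}(1-u)$ be its nonincreasing upper quantile function. Write $\|f\|$ for the norm in $L^2(p)$. Then
$$
\mathrm E\,r_1=\int_0^1Q(u)\,du=1,\qquad \mathrm E\big(r_1f(\theta_1)^2\big)=\|f\|^2 .
$$

### 2.1 PSIS with Known Parameters

When $R$ is continuous, the ratios are almost surely positive and distinct. We rank them from the top, $r_{(1)}>\dots>r_{(S)}$, and write $\theta_{(j)}$ and $w_{(j)}$ for the corresponding draws and weights. Given a tail size $M$, put $T=r_{(M)}$. PSIS with shape $k$ and scale $\sigma$ keeps $w_{(j)}=r_{(j)}$ for $j>M$ and sets
$$
w_{(j)}=T+\frac{\sigma}{k}\left(\Big(\frac{M}{j-1/2}\Big)^{k}-1\right)=T+\sigma\int_1^{M/(j-1/2)}t^{k-1}\,dt,\qquad j\le M. \tag{2}
$$
The integral also covers $k=0$. This is the estimator of Vehtari et al. (2024, Section 4), with the ranks reversed.

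### 2.2 Generalized Pareto Tails

We say that $R$ has a *generalized Pareto tail* with shape $k_0$ if it lies in the domain of attraction of the extreme value distribution with index $k_0$. In that case $t\mapsto Q(1/t)$ is regularly varying with index $\xi=\max(k_0,0)$, and for $k_0>0$ the converse holds (de Haan and Ferreira, 2006, Lemma 1.2.9 and Corollary 1.2.10).

We use regular variation only through Potter's bounds (de Haan and Ferreira, 2006, Proposition B.1.9). For every $\epsilon>0$ there is $u_0\in(0,1)$ such that
$$
\tfrac12\,(u/v)^{\xi+\epsilon}\le \frac{Q(v)}{Q(u)}\le 2\,(u/v)^{\xi-\epsilon},\qquad 0<u\le v\le u_0. \tag{3}
$$

## 3. Mean Square Convergence of PSIS

### 3.1 Consistency and Vanishing Variance

Suppose an integrand is bounded and vanishes wherever the ratio exceeds some fixed quantile. For large $S$, smoothing changes only weights that multiply zeros, so PSIS coincides with ordinary importance sampling. Such integrands are dense in $L^2(p)$. It is therefore enough to bound the linear maps $f\mapsto I_f^S$ uniformly in $S$. Appendix A does this and proves the following theorem.

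**Theorem 1.** *Let $\theta_1,\theta_2,\dots$ be independent draws from $g$. Suppose that*

1. *$R$ is continuous,*
2. *$2\le M\le S$ and $M=\mathcal O(S^{1/2})$,*
3. *$h\in L^2(p)$, and*
4. *$R$ has a generalized Pareto tail, $k<1$ is fixed (equal to the true shape or not), and $0\le\sigma\le cT$ for a constant $c$.*

*Then $\mathrm E\,(I_h^S-I_h)^2\to0$. In particular, $I_h^S\to I_h$ in $L^1$ and in probability, and its bias and variance tend to zero. If $k<1/2$, the condition on the tail of $R$ is unnecessary.*

This is Theorem 1 of Vehtari et al. (2024) with its conventions written out. Their fourth hypothesis says only that $k$ and $\sigma$ are known and $\sigma=\mathcal O(T)$. Elsewhere they assume a generalized Pareto tail (their Section 2.1), take the shape to be below one (Section 3.2.9), and set $M=\sqrt S$ (Section 4).

### 3.2 The Conventions Cannot Be Omitted

Read without these conventions, the original statement is false. For example, if $M=1$, then $w_s\ge r_s$ for all $s$, so $h=1$ gives an infinite second moment whenever $\mathrm E\,r_1^2=\infty$. Both limits on $k$ in Theorem 1 are also sharp.

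**Proposition 2.** *Let $M=\lfloor\sqrt S\rfloor$ and $\sigma=kT$. For every $k\ge1/2$ there are $p$, $g$, and $h\in L^2(p)$, with $R$ absolutely continuous, for which $I_h^S$ is not bounded in probability. For $k\ge1$, one can take $R$ to have a generalized Pareto tail with shape $1$. For $k>1$, there is also an example with $\sigma$ constant and $\sigma\le kT$.*

One may instead read "known" as meaning that $\sigma$ is a constant. No tail condition is then needed, and we can say exactly what happens when $\sigma\le cT$ is dropped.

**Proposition 3.** *Assume conditions 1–3, and let $k\le1$ and $\sigma>0$ be constants. Then $\mathrm E\,(I_h^S-I_h)^2\to0$ provided that*
$$
\mathrm E\big(h(\theta_1)^2R(r_1)^N\big)<\infty\quad\text{for some }N\ge0. \tag{4}
$$
*Condition (4) is automatic if $\sigma\le cT$ almost surely. If (4) fails and $h\ge0$, then $\mathrm E\,(I_h^S)^2=\infty$ for every $S$.*

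For instance, (4) fails when $h=r^{-1/2}$ and $R(x)=1/\log(1/x)$ near zero. A constant $\sigma$ is always $\mathcal O(T)$ in probability, so that weaker reading of $\sigma=\mathcal O(T)$ cannot give a statement about variance. Both propositions are proved in Appendix B.

## 4. Discussion

The proof uses formula (2) only through the upper bound (5) below. Theorem 1 therefore survives capping the weights at $r_{(1)}$ or moving the cutpoint to $r_{(M+1)}$, as the practical algorithm does. It also allows estimated parameters, provided that they are constrained by $\hat k\le k$ and $0\le\hat\sigma\le cT$. Dividing by the estimate for $h=1$ gives consistency of self-normalized PSIS. We do not address rates of convergence.

### 4.1 The Original Argument

The only earlier argument for the theorem that we know of is in Appendix C of Vehtari et al. (2024). It studies the bias of a Winsorized estimator through F distributions and its variance through moment bounds of Bickel (1967). It then treats Pareto smoothing as a bounded reweighting of the tail draws. When $k>0$ and $\sigma$ is comparable to $T$, however, the largest reweighting factor has order $M^k$. Proposition 2 exploits this growth, and Lemma 5 controls it.

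### 4.2 Other Related Work

Combining a uniform bound with convergence on a dense class is the classical Banach–Steinhaus argument. In statistics it is familiar from the work of Stone (1977) on nonparametric regression. Our counterexamples use the companion method of condensation of singularities. The use of $L^2(p)$ to control modified weights goes back to Ionides (2008), where the truncation level is deterministic.

Koblents and Míguez (2015) study clipping at an order statistic for bounded ratios. Orenstein (2018) gives finite sample guarantees for Winsorizing the products $r_sh(\theta_s)$ at an adaptive level. Yao and Tikhonov (2026) prove consistency of a different estimator, which combines a Pareto tail model with a regression on the ratio. We use none of these results.

## Appendix A. Proof of Theorem 1

Throughout, $C$ denotes a constant that may change from line to line but does not depend on $S$, on the rank $j$, or on the integrand. Put $\kappa=\max(k,1/4)<1$. The integral in (2) is at most $(2M/j)^\kappa/\kappa$, so
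$$
0\le w_{(j)}\le C\,T\,(M/j)^{\kappa},\qquad j\le M. \tag{5}
$$
We will also use the elementary bound
$$
\sup_M\frac1M\sum_{j=1}^M(M/j)^\gamma<\infty\qquad\text{for every }\gamma<1. \tag{6}
$$

The first lemma records what we need from the tail.

**Lemma 4.** *There are $\alpha\in(0,1]$ and $\beta\in[0,1]$ with $\alpha-\beta<2-2\kappa$ such that $\mathrm E\,r_1^{1/\alpha}<\infty$ and $Q(v)/Q(u)\le C(u/v)^\beta$ for all $0<u\le v<1$.*

**Proof.** If $k<1/2$, then $\alpha=1$ and $\beta=0$ work without any tail condition.

Otherwise, apply (3) with $\epsilon=(1-\kappa)/2$. Take $\alpha=\min(\xi+2\epsilon,1)$ and $\beta=\max(\xi-\epsilon,0)$, so that $\alpha-\beta\le3\epsilon<2-2\kappa$. Setting $v=u_0$ gives $C^{-1}u^{-\xi+\epsilon}\le Q(u)\le Cu^{-\xi-\epsilon}$ near zero. Together with $\int Q=1$, this shows that $\beta<1$ and $\int Q^{1/\alpha}<\infty$. Finally, monotonicity of $Q$ and (3) give
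$$
\frac{Q(v)}{Q(u)}\le\frac{Q(v\wedge u_0)}{Q(u\wedge u_0)}\le 2u_0^{-\beta}(u/v)^\beta. \qquad\blacksquare
$$

**Lemma 5.** *For every $f\in L^2(p)$, we have $\mathrm E\,(I_f^S)^2\le C\|f\|^2$.*

**Proof.** By the Cauchy–Schwarz inequality,
$$
(I_f^S)^2\le\frac1{S^2}\sum_{s=1}^S A\,r_sf(\theta_s)^2,\qquad A=\sum_{j=1}^S\frac{w_{(j)}^2}{r_{(j)}}.
$$

Fix $s$, delete the $s$th draw, and let $x_1>\dots>x_{S-1}$ be the remaining ratios. Then $r_{(j+1)}\le x_j\le r_{(j)}$. In particular $T\le x_m$, where $m=M-1\ge M/2$. For $j\ge M$ we have $w_{(j)}^2/r_{(j)}\le Cr_{(j)}\le Cx_{j-1}$. For $j\le m$ we use (5). This gives
$$
A\le B_s:=C\sum_{j=1}^{S-1}x_j+C\sum_{j=1}^m\Big(\frac Mj\Big)^{2\kappa}\frac{x_m^2}{x_j}.
$$
Since $B_s$ is independent of $\theta_s$,
$$
\mathrm E\,(I_f^S)^2\le\|f\|^2\,\mathrm E B_1/S .
$$

It remains to show that $\mathrm EB_1\le CS$. Represent $x_j$ in distribution as $Q(u_j)$, where $u_1<\dots<u_{S-1}$ are ordered uniform draws. Given $u_m$, the smaller ones form an ordered uniform sample on $(0,u_m)$, so $\mathrm E(u_j/u_m\mid u_m)=j/m$ for $j\le m$. Lemma 4 and Jensen's inequality give
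$$
\mathrm E\,\frac{x_m^2}{x_j}\le C\,\mathrm E\Big(Q(u_m)\Big(\frac{u_j}{u_m}\Big)^{\beta}\Big)\le C\Big(\frac jM\Big)^{\beta}\,\mathrm E\,x_m .
$$
Next, $m\,x_m^{1/\alpha}\le\sum_ix_i^{1/\alpha}$, and condition 2 gives $M/S\le Cj/M$. By Jensen's inequality again,
$$
\mathrm E\,x_m\le C\Big(\frac SM\Big)^{\alpha}=C\,\frac SM\Big(\frac MS\Big)^{1-\alpha}\le C\,\frac SM\Big(\frac jM\Big)^{1-\alpha}.
$$
As $\mathrm E\sum_jx_j=S-1$, we obtain
$$
\frac{\mathrm EB_1}{S}\le C+\frac CM\sum_{j=1}^M\Big(\frac Mj\Big)^{2\kappa+\alpha-\beta-1}.
$$
The exponent is less than one, so the right side is bounded by (6). $\blacksquare$

**Proof of Theorem 1.** Fix $n\ge2$ and let $a=Q(1/n)$. By continuity, $\Pr(r_1>a)=1/n$. Define
$$
f=h\,\mathbf 1\{|h|\le n,\ r\le a\}.
$$
Since $M/S\to0$, the strong law shows that almost surely $T>a$ for all large $S$. When $T>a$, the function $f$ vanishes at every smoothed draw, so $I_f^S=S^{-1}\sum_sr_sf(\theta_s)$. By the strong law again, $I_f^S\to I_f$ almost surely.

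Moreover, $|I_f^S|\le na$ when $T>a$, while (5) and (6) give $|I_f^S|\le Cna$ when $T\le a$. Bounded convergence yields $\mathrm E\,(I_f^S-I_f)^2\to0$.

Now write $I_h^S-I_h=(I_f^S-I_f)+I_{h-f}^S-I_{h-f}$. By Lemma 5 and $|I_{h-f}|\le\|h-f\|$,
$$
\limsup_{S\to\infty}\mathrm E\,(I_h^S-I_h)^2\le C\|h-f\|^2 .
$$
As $n\to\infty$, the right side tends to zero by dominated convergence. $\blacksquare$

## Appendix B. Proofs of Propositions 2 and 3

### B.1 Counterexamples

Let $g$ be uniform on $(0,1)$, and let $p$ be a smooth positive density there with $p'<0$. Then $R$ is absolutely continuous and $Q=p$. Consider sample sizes $S=M^2$ with $M>6$, and put
$$
H=\sum_{j=1}^Mj^{-2k},\qquad \lambda_M=M^{2k-2}H\,\frac{Q(6/M)^2}{Q(M^{-2})}.
$$
We first show that a suitable $h$ exists whenever $\lambda_M$ is unbounded.

Let $E_M$ be the event that $\theta_{(1)}>1/S$ and $\theta_{(j)}\le6j/S$ for all $j\le M$. If $N_j$ counts the draws in $(0,6j/S]$, then
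$$
\Pr(N_j<j)\le2^j\,\mathrm E\,2^{-N_j}\le(2e^{-3})^j<10^{-j}.
$$
Hence $\Pr(E_M)\ge(1-1/S)^S-1/9>1/8$.

Let $f_M(\theta)=(S\theta)^{-k}\mathbf 1\{\theta>1/S\}$. Since $k\ge1/2$, splitting the integral at $M$ gives
$$
\|f_M\|^2\le\frac{Q(1/S)}S\int_1^{M^2}y^{-2k}\,dy\le\frac{2H\,Q(1/S)}S.
$$
With $\sigma=kT$, formula (2) gives $w_{(j)}\ge T(M/j)^k$. On $E_M$ we therefore have
$$
I_{f_M}^S\ge\frac{6^{-k}M^kH\,Q(6/M)}{S}\ge 6^{-k}(\lambda_M/2)^{1/2}\,\|f_M\|.
$$
If $\lambda_M$ is unbounded, choose increasing $M_i$ for which the coefficient of $\|f_{M_i}\|$ is at least $4^i$. Set $h=\sum_{i\ge1}2^{-i}f_{M_i}/\|f_{M_i}\|$. Then $\|h\|\le1$. All terms are nonnegative, so $\Pr(I_h^S\ge2^i)>1/8$ at $S=M_i^2$.

It remains to choose $Q$. Normalizing constants do not affect unboundedness, so we omit them. Let $b_n=2^{4^n}$.

*The case $k\ge1/2$.* Take $Q(u)=\sum_{n\ge1}n^{-2}b_ne^{-b_nu}$, which is integrable. Then $Q(6/b_n)\ge e^{-6}n^{-2}b_n$, and
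$$
Q(b_n^{-2})\le2b_n+\sum_{i>n}b_ie^{-\sqrt{b_i}}\le Cb_n .
$$
Since $M^{2k}H\ge M\log M$, we get $\lambda_{b_n}\ge C^{-1}n^{-4}\log b_n\to\infty$.

*The case $k\ge1$ with true shape $1$.* For large $x$, set
$$
Q(2^{-x})=2^{x-\phi(x)},\qquad \phi(x)=\sqrt x\,\big(2-\cos(\pi\log_2x)\big).
$$
Because $\phi(x)\ge\sqrt x$, this function is integrable near zero. Because $\phi'(x)\to0$, it has negative derivative there, and $t\mapsto Q(1/t)$ is regularly varying with index $1$. Extend it smoothly to $(0,1)$, keeping $Q>0$ and $Q'<0$. For large $n$,
$$
\lambda_{b_n}\ge C^{-1}\,\frac{Q(b_n^{-1})^2}{Q(b_n^{-2})}=C^{-1}\,2^{\phi(2\cdot4^n)-2\phi(4^n)}=C^{-1}\,2^{(3\sqrt2-2)2^n}\to\infty.
$$

*The case $k>1$ with constant scale.* Take $Q(u)=3/2-u$ and $\sigma=k/2\le kT$. Then $w_{(j)}\ge\frac13T(M/j)^k$, so the argument above applies with an extra factor $1/3$. Here $\lambda_M\ge M^{2k-2}/6\to\infty$. $\blacksquare$

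### B.2 Constant Scale

The estimator with $\sigma=0$ converges in mean square by Theorem 1 with $k=0$. It therefore suffices to show that $\mathrm ED^2\to0$, where
$$
D=\frac1S\sum_{j\le M}(w_{(j)}-T)\,h(\theta_{(j)}).
$$
For $k\le1$, formula (2) gives $0\le w_{(j)}-T\le2\sigma M/j$. The squares of these differences sum to at most $CM^2\le CS$. By the Cauchy–Schwarz inequality and symmetry,
$$
\mathrm ED^2\le C\,\mathrm E\big(h(\theta_1)^2\Pr(r_1\ge T\mid\theta_1)\big).
$$
The event $r_1\ge T$ requires $S-M$ other ratios to lie below $r_1$. Its conditional probability is thus at most $\min\{1,S^MR(r_1)^{S-M}\}$, which tends to zero almost surely. This bound is at most $(2R(r_1))^N$ once $S^M\le2^{S-M}$ and $S-M\ge N$. Under (4), dominated convergence gives $\mathrm ED^2\to0$.

If $\sigma\le cT$ almost surely, then $r_1\ge\sigma/c$ almost surely, since otherwise all $S$ ratios would fall below $\sigma/c$ with positive probability. Hence (4) holds with $N=0$.

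Finally, if $h\ge0$, then $I_h^S$ is at least $h(\theta_{(1)})$ times the positive constant $(w_{(1)}-T)/S$. Since
$$
\mathrm E\,h(\theta_{(1)})^2=S\,\mathrm E\big(h(\theta_1)^2R(r_1)^{S-1}\big),
$$
failure of (4) makes $\mathrm E\,(I_h^S)^2$ infinite for every $S$. $\blacksquare$
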